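\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Corollary}{Corollary}[theorem]
\newtheorem{Proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}

\title{Sequential Bayesian Quadrature for General Populations:\\
Optimality and Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Bayesian quadrature (SBQ) places each node where it most reduces the
posterior variance of an integral. For Sobolev kernels of order $s$ in
dimension $d$, it is known to attain the optimal rate $n^{-s/d}$ when the target
measure is doubling and has a regular support. For general targets, the known
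rate is $n^{-1/2}$. We prove that the error is $O(n^{-\min\{s/d,1\}})$ for
\emph{every} probability measure on a bounded set or a closed manifold, with one
extra logarithm at $s=d$. Hence SBQ is rate optimal for $s<d$ without any
regularity of the target. We also prove that the cap on the exponent is real.
For $d\ge3$, and for the Gaussian kernel or any Mat\'ern kernel of smoothness
$\nu>2$, exact SBQ over the support of a suitable target has error at least
$c/n$. The worst-case exponent is therefore $\min\{s/d,1\}$ for every Mat\'ern
kernel in dimension $d\ge4$. The upper bound works with the uncertainty of the
population embedding, which we show controls the average pointwise uncertainty
for every design. The lower bound hides the informative points behind a
symmetry and supplies a long sequence of slightly more attractive ones.
\end{abstract}

\section{Introduction}

Bayesian quadrature \citep{ohagan,briol,mk} estimates the mean of a function
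over a population from a small number of evaluations. Its posterior variance
does not depend on the observed values, so it can guide where to evaluate next.
Minimizing this variance one node at a time gives sequential Bayesian quadrature
(SBQ) \citep{hd}. The same rule is the $f/P$-greedy algorithm of kernel
interpolation \citep{skh,wsh}, and it is used to summarize a data set by a
weighted subset \citep{khm,pronzato}. Husz\'ar and Duvenaud \citep{hd} observed
convergence faster than $1/n$ and left the rate as an open question.

So far, there are two kinds of answers. For general targets, the error is
$O(n^{-1/2})$ \citep{skh,pronzato}; see also \citep[Theorem~5.10]{mk}. This is
the Monte Carlo rate, and \citep{skh} regard it as preliminary because
experiments show faster decay. For regular targets, the recent work \citep{gkq}
proves the optimal rate $n^{-s/d}$ for Sobolev kernels of order $s$, assuming
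that the measure is doubling and that its support satisfies an interior cone
condition. These assumptions exclude empirical measures, Gaussian mixtures, and
populations concentrated on lower-dimensional sets. To our knowledge, no rate
beyond $n^{-1/2}$ has been proved for arbitrary targets.

One might expect the assumptions to be technical. Suitable nodes achieve
$n^{-s/d}$ for every measure on a bounded set, as a consequence of \citep{dku}.
Moreover, the closely related orthogonal greedy algorithm converges at the
entropy rate of its dictionary \citep{sx}, and from any given design a step of
SBQ is at least as good as a step of that algorithm. However, two points can be
very informative together while each is nearly useless alone, and a one-step
rule may postpone them for a long time. This leads to the question:

\begin{center}
\emph{How fast does sequential Bayesian quadrature converge\\
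when nothing is assumed about the population?}
\end{center}

\paragraph{Main Contributions.}
Our choice of problem and our terminology are suggested by Xu's work on bandits in
open systems \citep{xu}. There, an aggregate reward is a projection onto a
\emph{population embedding}. Its uncertainty is handled directly and is bounded
above by the agent-wise uncertainties, and exploring agents are scored by how
much they reduce it. That score is the SBQ criterion. We use the population
uncertainty as the only state variable and prove a converse comparison: for
Sobolev kernels, small population uncertainty forces small average agent-wise
uncertainty, for every design and every population (Lemma~\ref{lem:converse}).

It follows that SBQ with noise level $\sigma\ge0$ has error
$O(n^{-\min\{s/d,1\}}+\sigma n^{-1/2})$, up to a logarithm at $s=d$, uniformly
over all populations on a compact set (Theorem~\ref{thm:upper}). Without noise,
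this improves on $n^{-1/2}$ by a power of $n$ for every $s>d/2$. For $s<d$ it
is optimal and removes both assumptions of \citep{gkq}.

For smoother kernels, we show that SBQ saturates. In dimension $d\ge3$, with
nodes taken from the population, its error can be of order $1/n$ even for the
Gaussian kernel, and a single population can defeat every rate $n^{-1-\epsilon}$
(Theorem~\ref{thm:lower}). The two theorems determine the worst-case exponent
for all Mat\'ern kernels when $d\ge4$, and for all half-integer ones when $d=3$.
Finally, SBQ can miss the optimal rate even when it may choose any point of a
regular domain (Proposition~\ref{prop:full}).

\section{Problem Formulation}

Let $\mathcal X$ be $\R^d$ or a smooth closed Riemannian manifold of dimension
$d$. Let $k$ be a continuous positive-definite kernel with $k(x,x)\le1$,
reproducing kernel Hilbert space $\cH$, and feature map $\phi(x)=k(x,\cdot)$. A
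\emph{population} is a Borel probability measure $\mu$ on $\mathcal X$. Its
embedding is $\Psi=\int\phi\,d\mu$, so that
$\int f\,d\mu=\langle f,\Psi\rangle_{\cH}$.

A \emph{design} $X=(x_1,\dots,x_n)$ lists the points observed with noise level
$\sigma\ge0$. For $\sigma>0$, let $\cH_X$ be $\cH$ with the norm
\[
\|f\|_X^2=\|f\|_{\cH}^2+\sigma^{-2}\sum_{l=1}^n f(x_l)^2 .
\]
For $\sigma=0$, let $\cH_X=\{f\in\cH:f|_X=0\}$ with $\|f\|_X=\|f\|_{\cH}$. In
both cases, the reproducing kernel of $\cH_X$ is the posterior covariance
\[
k_X(x,y)=k(x,y)-k(x,X)\bigl(k(X,X)+\sigma^2I\bigr)^{\dagger}k(X,y),
\]
where $\dagger$ denotes the pseudoinverse.

\paragraph{Agent-wise and population uncertainty.}
The \emph{agent-wise variance} is $v_X(x)=k_X(x,x)$. With the residual
$r_X(x)=\int k_X(x,y)\,d\mu(y)$, the \emph{population uncertainty} $e(X)\in[0,1]$
is given by
\begin{equation}\label{eq:dual}
e(X)^2=\int r_X\,d\mu
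=\sup\Bigl\{\Bigl(\int f\,d\mu\Bigr)^2:f\in\cH_X,\ \|f\|_X\le1\Bigr\}.
\end{equation}

\begin{remark}
The number $e(X)$ is the posterior standard deviation of the integral. For
$\sigma=0$, it is also the worst-case error, over the unit ball of $\cH$, of the
optimally weighted quadrature rule on $X$. For $\sigma=1$ and $\mu$ uniform on
$M$ agents, $Me(X)$ is the quantity $\sigma^{\mathrm{pop}}$ of \citep{xu}.
\end{remark}

\textbf{Objective.}
We seek bounds on the error $e_n=e(X_n)$ of the SBQ design $X_n$ that hold
uniformly in $\mu$. Throughout, $c$ and $C$ are positive constants that may
change between occurrences, and $\lesssim$ and $\asymp$ hide such constants.

\section{Methodology}

We first recall the algorithm and then describe the two mechanisms that govern
its rate.

\subsection{Greedy Uncertainty Reduction}

By the rank-one update of $k_X$, one more observation at $x$ gives
\begin{equation}\label{eq:gain}
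e(X\cup x)^2=e(X)^2-G_X(x),\qquad
G_X(x)=\frac{r_X(x)^2}{\sigma^2+v_X(x)},
\end{equation}
with $0/0=0$. Fix a Borel candidate set $\Omega$ with $\mu(\Omega)=1$ and a
tolerance $\theta\in(0,1]$. Starting from the empty design, SBQ selects
$x_{n+1}\in\Omega$ such that
\[
G_{X_n}(x_{n+1})\ge\theta\sup_{x\in\Omega}G_{X_n}(x).
\]
We call any such sequence a \emph{run}, and call it \emph{exact} if $\theta=1$.

Integrating $|r_X|\le(\sup_\Omega G_X)^{1/2}(\sigma^2+v_X)^{1/2}$ and applying
Cauchy--Schwarz yields
\begin{equation}\label{eq:step}
\sup_{\Omega}G_X\ \ge\ \frac{e(X)^4}{\sigma^2+\int v_X\,d\mu}.
\end{equation}
With $v_X\le1$, this is the classical argument for the rate $n^{-1/2}$
\citep{dt,skh}.

\subsection{From Population to Agent-wise Uncertainty}

To improve on this, we need $\int v_X\,d\mu$ to decrease, although SBQ never
tries to reduce it. The comparison used in \citep{xu} reads
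$e(X)^2\le\int v_X\,d\mu$, and we need the opposite direction.

The observation is that $v_X$ can serve as an integrand. It equals
$\sum_jf_j^2$ for any orthonormal basis of $\cH_X$. In a Sobolev space, each
$f_j^2$ again belongs to $\cH_X$, so \eqref{eq:dual} bounds its integral by a
multiple of $e(X)$. As in the information-gain estimate of \citep{xu}, we split
off a finite-rank part and leave a remainder with a uniformly small diagonal.
We then bound the norm of the finite-rank part one frequency band at a time.
Products of functions have been used before to relate integration to $L^2$
problems, for instance in \citep{temlyakov,hknv}.

\subsection{Masked Pairs}\label{sec:masked}

The obstruction is easiest to see in an abstract feature space. Let
$g,D,\xi_1,\xi_2,\dots$ be orthonormal, and let $\sigma=0$. Up to a common
normalization, take features
\[
\phi(p_\pm)=g\pm D,\qquad \phi(z_j)=\lambda_j(\sqrt2\,g+\xi_j),\qquad
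0<\lambda_j\le1,
\]
and let $\mu$ be uniform on $p_\pm$, so that $\Psi=g$. The two points $p_\pm$
together give zero error. However, either one alone raises $e^{-2}$ by $1$,
while each new $z_j$ raises it by $2$. Exact SBQ therefore never selects
$p_\pm$, and $e_n^2=1/(2n+1)$. This is a learning trap in the sense of Liang and
Mu \citep{lm}.

Since $\lambda_j$ may decay arbitrarily fast, no assumption on the widths or the
entropy of the dictionary alone can improve the rate $n^{-1/2}$ for SBQ. Our
lower bound builds a trap of this kind from point evaluations of a standard
kernel. There, a pair at distance $a$ can be masked for about $a^{-2}$ steps,
at the end of which the error is about $a^2$.

\section{Theoretical Analyses}

\subsection{Upper Bounds for General Populations}

\begin{assumption}\label{ass:sob}
The space $\cH$ equals $H^s(\mathcal X)$ with an equivalent norm, where
$s=\nu+d/2$ and $\nu>0$.
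\end{assumption}

This covers the Mat\'ern kernels of smoothness $\nu$ on $\R^d$ \citep{wendland}
and on closed manifolds \citep{borovitskiy}. Note that $s<d$ if and only if
$\nu<d/2$. For $0<t\le1$ and $n\ge1$, define
\[
\omega(t)=
\begin{cases}
t^{2\nu/s}, & s<d,\\
t\log(3/t), & s=d,\\
t, & s>d,
\end{cases}
\qquad
\mathcal R_n=
\begin{cases}
n^{-s/d}, & s<d,\\
n^{-1}\log(3n), & s=d,\\
n^{-1}, & s>d,
\end{cases}
\]
and set $\omega(0)=0$. We begin with the converse comparison.

\begin{lemma}\label{lem:converse}
Suppose Assumption~\ref{ass:sob} holds and $\mathcal K\subseteq\mathcal X$ is
compact. There is $C=C(k,\mathcal K)$ such that, for every population $\mu$ on
$\mathcal K$, every $\sigma\ge0$, and every design $X$,
\[
\int v_X\,d\mu\le C\,\omega(e(X)).
\]
\end{lemma}

No spacing of the nodes is required. Combining the lemma with \eqref{eq:step}
gives a closed recursion for $e_n$, and hence the following bound.

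\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:sob} holds and $\mathcal K\subseteq\mathcal X$ is
compact. There is $C=C(k,\mathcal K,\theta)$ such that, for every population
$\mu$ on $\mathcal K$, every candidate set, and every $\sigma\ge0$, every run of
SBQ satisfies
\[
e_n\le C\bigl(\mathcal R_n+\sigma n^{-1/2}\bigr),\qquad n\ge1.
\]
\end{theorem}

The candidate set may be the support of $\mu$ or the whole space. For an
empirical measure, the constant depends neither on the number of atoms nor on
their separation. The noise term is unavoidable: testing \eqref{eq:dual} with a
smooth $0\le f\le1$ that equals $1$ on $\mathcal K$ gives
$e_n^{-2}\le C+n/\sigma^2$ for any design. Compact support can also be relaxed,
which covers Gaussian mixtures.

\begin{Corollary}\label{cor:tails}
Suppose Assumption~\ref{ass:sob} holds on $\R^d$ and
$\int\exp(c|x|)\,d\mu<\infty$ for some $c>0$. If $s<d$, the bound of
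Theorem~\ref{thm:upper} holds with a constant depending on $\mu$. If $s\ge d$,
the same is true with $\mathcal R_n$ replaced by $\mathcal R_n\log^d(3n)$.
\end{Corollary}

\subsection{Saturation for Smooth Kernels}

From here on, $\sigma=0$ and $\mathcal X=\R^d$. Theorem~\ref{thm:upper} stops
improving at $s=d$. We now show that the algorithm does so too.

\begin{assumption}\label{ass:smooth}
We have $k(x,y)=\int\cos(\xi\cdot(x-y))S(\xi)\,d\xi$ for a positive radial
probability density $S$ with $\int|\xi|^4S(\xi)\,d\xi<\infty$.
\end{assumption}

This holds for the Gaussian kernel and for the Mat\'ern kernels with $\nu>2$,
at every length scale.

\begin{theorem}\label{thm:lower}
Suppose $d\ge3$ and Assumption~\ref{ass:smooth} holds. Consider exact SBQ with
$\Omega=\operatorname{supp}\mu$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for every $n\ge1$, some finitely supported
population in the unit ball has $e_n\ge c/n$ in every run, although two of its
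points form a design with error at most $2^{-n}$.
\item[(b)] For every positive sequence $\epsilon_n\to0$, there is a population
in the unit ball for which the maximal gain is attained at every step, and every
run has $e_n\ge\epsilon_n/n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

Thus the convergence faster than $1/n$ reported in \citep{hd} cannot hold
uniformly over targets, even for the Gaussian kernel. To compare the two
theorems, let $\mathcal E_n$ be the supremum of $e_n$ over all finitely
supported populations in the unit ball and all exact runs with
$\Omega=\operatorname{supp}\mu$.

\begin{Corollary}\label{cor:sharp}
For the Mat\'ern kernel of smoothness $\nu$ on $\R^d$, with $s=\nu+d/2$,
\[
\begin{array}{ll}
\mathcal E_n\asymp n^{-s/d} & \text{if }\nu<d/2,\\[2pt]
n^{-1}\lesssim\mathcal E_n\lesssim n^{-1}\log(3n) & \text{if }\nu=d/2,\\[2pt]
\mathcal E_n\asymp n^{-1} & \text{if }\nu>\max\{d/2,2\}\text{ and }d\ge3.
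\end{array}
\]
For $d\ge4$, these cases cover every $\nu>0$.
\end{Corollary}

\subsubsection{Unrestricted Candidates}

The candidate sets in Theorem~\ref{thm:lower} are thin, as they are whenever one
subsamples a population. A loss of optimality also occurs on a regular domain.
Consider the Wendland kernel $k(x,y)=w(x-y)$ on $\R$, where
$w(t)=(1-|t|)_+^3(1+3|t|)$. It satisfies Assumption~\ref{ass:sob} with $s=2$
\citep[Theorem~10.35]{wendland}, so the optimal rate is $n^{-2}$.

\begin{Proposition}\label{prop:full}
Let $k$ be this kernel, $\Omega=[-1,1]\cup[3,4]$, and $\theta\in(0,1]$. There is
$c=c(\theta)>0$ such that, for every $n\ge1$, some population on $\Omega$ has
$e_n\ge c\,n^{-15/8}$. This holds for every run if $\theta=1$, and for some run
if $\theta<1$.
\end{Proposition}

\section{Conclusions}

For general populations, SBQ changes behavior at $s=d$. Below this threshold,
the population uncertainty controls the agent-wise uncertainty well enough to
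give the optimal rate for every target. Above it, the rate $1/n$ is always
attained, and masked pairs show that it is the best uniform rate when $d\ge3$
and $\nu>2$.

Some cases remain open. We have not determined the exponent for $d\le2$ with
$\nu>d/2$, for $d=3$ with $3/2<\nu\le2$, or for $s>d$ when every point of a
regular domain is a candidate. For the Gaussian kernel with $d\ge3$, the worst
case lies between the orders $n^{-1}$ and $n^{-1/2}$. Finally, the populations in
Theorem~\ref{thm:lower} contain extremely close points. They limit what can be
guaranteed in exact arithmetic and need not reflect typical behavior.

\section*{AI Use Statement}

This manuscript, including its proofs, was written by an AI system.

\appendix
\section{Appendix}

\subsection{Proof of the Upper Bounds}

\subsubsection{Proof of Lemma~\ref{lem:converse}}

We need the classical product estimate in $H^s\cap L^\infty$
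\citep[Chapter~2]{bcd} for vector-valued functions. We include the standard
proof to show that the constant does not depend on the number of components.

\begin{lemma}[Sums of squares]\label{lem:tame}
Let $s>0$, and let $u=(u_1,\dots,u_J)$ have real components in
$H^s(\R^d)\cap L^\infty$. Write $|u|^2=\sum_ju_j^2$ and
$\|u\|_\infty=\operatorname{ess\,sup}|u|$. Then
\[
\bigl\||u|^2\bigr\|_{H^s}^2\le C(s,d)\,\|u\|_\infty^2\sum_j\|u_j\|_{H^s}^2 .
\]
\end{lemma}

\begin{proof}
Fix a smooth even real function $\psi$ that equals $1$ on $|\xi|\le1$ and
vanishes for $|\xi|\ge2$. Let $T_i$ be the Fourier multiplier $\psi(2^{-i}\xi)$
for $i\ge0$, and let $T_{-1}=0$. Each $T_i$ is convolution with a scalar kernel,
and these kernels have the same $L^1$ norm. Hence
$\|T_iu\|_\infty\le C\|u\|_\infty$. Since also $T_iu\to u$ in $L^2$, we have
$|u|^2=\sum_{i\ge0}h_i$ in $L^2$, where
\[
h_i=(T_iu-T_{i-1}u)\cdot(T_iu+T_{i-1}u),\qquad
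\|h_i\|_2\le C\|u\|_\infty\|T_iu-T_{i-1}u\|_2 .
\]
The transform $\widehat h_i$ vanishes for $|\xi|>2^{i+2}$. By Cauchy--Schwarz,
\[
\Bigl|\sum_i\widehat h_i(\xi)\Bigr|^2
\le\Bigl(\sum_{i\ge0:\,2^{i+2}\ge|\xi|}4^{-is}\Bigr)
\sum_i4^{is}|\widehat h_i(\xi)|^2
\le\frac{C}{(1+|\xi|^2)^{s}}\sum_i4^{is}|\widehat h_i(\xi)|^2 .
\]
Multiply by $(1+|\xi|^2)^s$ and integrate. The claim follows because
$\sum_i4^{is}\|T_iu-T_{i-1}u\|_2^2\le C\sum_j\|u_j\|_{H^s}^2$ by Plancherel.
\end{proof}

We work locally. A \emph{patch} is a Borel set $Q\subseteq\mathcal X$ together
with a smooth cutoff $0\le\chi\le1$ that equals $1$ on $Q$ and has compact
support in a coordinate chart identified with $(-\pi,\pi)^d$. We use two standard
facts \citep[Chapter~4]{taylor}. Multiplication by $\chi$ is bounded on
$H^s(\mathcal X)$. For functions supported in $\operatorname{supp}\chi$, the
norms of $H^s(\mathcal X)$, of $H^s(\R^d)$, and of $H^s$ on the torus
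$[-\pi,\pi]^d$ are equivalent.

\begin{lemma}[One patch]\label{lem:patch}
Under Assumption~\ref{ass:sob}, for every patch there is $C$ such that, for all
$\mu$, $\sigma$, $X$, and integers $m\ge0$,
\[
\int_Qv_X\,d\mu\le C\,e(X)\sum_{i=0}^{m-1}2^{i(d/2-\nu)}+C\,\mu(Q)\,4^{-m\nu}.
\]
\end{lemma}

\begin{proof}
Let $c_\ell(f)$, $\ell\in\mathbb Z^d$, be the Fourier coefficients of $\chi f$.
By the facts above,
$\sum_\ell(1+|\ell|^2)^s|c_\ell(f)|^2\le C\|f\|_X^2$. Define closed subspaces
$V_0=\cH_X$ and
\[
V_i=\{f\in\cH_X:c_\ell(f)=0\text{ whenever }|\ell|_\infty<2^i\},\qquad i\ge1 .
\]
They decrease, and $V_i$ has codimension at most $C2^{id}$. Since $2s-d=2\nu$,
Cauchy--Schwarz in the Fourier series gives
\begin{equation}\label{eq:sup}
\|\chi f\|_\infty\le C2^{-i\nu}\|f\|_X,\qquad f\in V_i,\quad i\ge0 .
\end{equation}

Let $W_i$ be the orthogonal complement of $V_{i+1}$ in $V_i$, with respect to
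$\|\cdot\|_X$. Choose an orthonormal basis $f_{i,1},\dots,f_{i,J_i}$ of $W_i$,
where $J_i\le C2^{id}$, and set
\[
F_i=\sum_{j=1}^{J_i}(\chi f_{i,j})^2\ \ge\ 0 .
\]
The value $F_i(x)$ is the squared norm of the functional $f\mapsto\chi(x)f(x)$ on
$W_i$. Hence \eqref{eq:sup} gives $\|F_i\|_\infty\le C4^{-i\nu}$. On all of
$\cH_X=W_0\oplus\dots\oplus W_{m-1}\oplus V_m$, the squared norm of this
functional is $\chi(x)^2v_X(x)$. Using \eqref{eq:sup} on $V_m$, we obtain
\begin{equation}\label{eq:split}
v_X(x)\le\sum_{i<m}F_i(x)+C4^{-m\nu},\qquad x\in Q .
\end{equation}

We next bound $\|F_i\|_X$. Lemma~\ref{lem:tame}, applied in the chart to
$u=(\chi f_{i,j})_j$, shows that $F_i\in\cH$ and
\[
\|F_i\|_{\cH}^2\le C\|F_i\|_\infty\sum_j\|f_{i,j}\|_{\cH}^2 .
\]
If $\sigma=0$, then $F_i$ vanishes on $X$ because every $f_{i,j}$ does. If
$\sigma>0$, then
\[
\sigma^{-2}\sum_lF_i(x_l)^2
\le\|F_i\|_\infty\sum_j\sigma^{-2}\sum_lf_{i,j}(x_l)^2 .
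\]
In both cases, $F_i\in\cH_X$ and
$\|F_i\|_X^2\le C\|F_i\|_\infty J_i\le C2^{i(d-2\nu)}$. By \eqref{eq:dual},
\[
\int_QF_i\,d\mu\le\int F_i\,d\mu\le C\,e(X)\,2^{i(d/2-\nu)} .
\]
Integrating \eqref{eq:split} over $Q$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
Cover $\mathcal K$ by finitely many patches, apply Lemma~\ref{lem:patch} to each,
and write $e=e(X)$. If $e=0$, let $m\to\infty$. Otherwise, take
$m=\lceil s^{-1}\log_2(1/e)\rceil$, so that $4^{-m\nu}\le e^{2\nu/s}$.

If $\nu<d/2$, the first term in Lemma~\ref{lem:patch} is at most
$Ce^{1-(d/2-\nu)/s}=Ce^{2\nu/s}$. If $\nu=d/2$, it is at most $Ce\log(3/e)$. If
$\nu>d/2$, it is at most $Ce$. In the last two cases $2\nu\ge s$, so the second
term is at most $Ce$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We may assume $e_n>0$. For $j<n$, \eqref{eq:gain}, \eqref{eq:step}, and
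Lemma~\ref{lem:converse} give
\[
e_{j+1}^{-2}-e_j^{-2}\ge\frac{e_j^2-e_{j+1}^2}{e_j^4}
\ge\frac{\theta}{\sigma^2+C\omega(e_j)} .
\]
The rest of the proof uses only that $\omega(t)/t^2=t^{-p}\log^q(3/t)$ with
$p>0$ and $q\ge0$. Here $(p,q)$ is $(d/s,0)$, $(1,1)$, or $(1,0)$ in the three
cases.

Fix $t\in\{1,\frac12,\frac14,\dots\}$. While $e_j\in(t/2,t]$, the quantity
$e_j^{-2}$ stays in an interval of length $3t^{-2}$, and
$\omega(e_j)\le C\omega(t)$. The number of such indices $j\le n$ is therefore at
most
\[
1+C\,\frac{\sigma^2+\omega(t)}{\theta t^2}
\le C\,\frac{\sigma^2+\omega(t)}{\theta t^2}.
\]
Both $t^{-2}$ and $\omega(t)/t^2$ grow at least geometrically when $t$ is halved.
Summing over the dyadic $t\ge e_n$ gives
\[
n\le\frac C\theta\Bigl(\sigma^2e_n^{-2}+e_n^{-p}\log^q(3/e_n)\Bigr).
\]
One of the two terms in parentheses is at least $cn$. If it is the first, then
$e_n\le C\sigma n^{-1/2}$. If it is the second, then
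$e_n\le C(n^{-1}\log^q(3n))^{1/p}=C\mathcal R_n$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:tails}}

\begin{proof}
Use the unit lattice cubes $Q$ as patches, with translates of one cutoff. The
constant in Lemma~\ref{lem:patch} is the same for all of them, because the
$H^s(\R^d)$ norm is translation invariant. Write $e=e(X)$ and assume $e>0$.

Suppose $s<d$, so that $2\nu<s$. On each cube, take $m=0$ if $\mu(Q)\le e$, and
$m=\lceil s^{-1}\log_2(\mu(Q)/e)\rceil$ otherwise. In both cases,
\[
\int_Qv_X\,d\mu\le C\mu(Q)^{1-2\nu/s}e^{2\nu/s}.
\]
The masses $\mu(Q)$ decay exponentially, so summing gives
$\int v_X\,d\mu\le C\omega(e)$.

Suppose $s\ge d$. Outside a ball of radius $C\log(3/e)$, the mass of $\mu$ is at
most $e$, and $v_X\le1$. Each of the $O(\log^d(3/e))$ cubes meeting this ball
contributes at most $C\omega(e)$. Hence
$\int v_X\,d\mu\le C\omega(e)\log^d(3/e)$. The proof of Theorem~\ref{thm:upper}
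now applies, with $q$ increased by $d$ in the second case.
\end{proof}

\subsection{Proof of the Lower Bounds}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

All norms and inner products in this subsection are those of $\cH$. For a finite
set $Y$, let $N_Y$ be the orthogonal projection onto the functions vanishing on
$Y$. For $x\notin Y$, define the signed score
\[
\rho_Y(x)=\frac{\langle\Psi,N_Y\phi(x)\rangle}{\|N_Y\phi(x)\|}.
\]
Then $G_Y=\rho_Y^2$ and $e(Y)=\|N_Y\Psi\|$.

Under Assumption~\ref{ass:smooth}, the correspondence
$\phi(x)\mapsto\exp(\mathrm i\,\xi\cdot x)$ is an isometry into $L^2(S\,d\xi)$.
It shows that $\phi$ is twice continuously differentiable with bounded second
derivative. Since $S>0$, it also shows that the vectors $\phi(x)$ and
$\partial_l\phi(x)$, taken over finitely many distinct points, are linearly
independent. In particular, $\rho_Y(x)$ is continuous in $(\Psi,x)$ for
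$x\notin Y$.

Let $b_1,\dots,b_d$ be the standard basis of $\R^d$. Let $\iota$ be the
reflection that changes the sign of the third coordinate, and let $\mathcal P$
be its fixed hyperplane. The map $f\mapsto f\circ\iota$ is unitary on $\cH$, so
even and odd functions are orthogonal. It commutes with $N_Y$ whenever
$\iota Y=Y$.

\begin{lemma}[One trap]\label{lem:trap}
Let $X$ be a finite set with $\iota X=X$, and let $z\in\mathcal P\setminus X$.
There are $c,C>0$, depending only on $(k,X,z)$, such that the following holds
for all large $n$. There are distinct points
\[
z_1=z,\ z_2,\dots,z_{n+1}\in\mathcal P,\qquad p_+,\quad p_-=\iota p_+,
\]
outside $X$ and within distance $Cn^{-1/2}$ of $z$, such that, with
$\Psi=\frac12(\phi(p_+)+\phi(p_-))$ and $Y_j=X\cup\{z_1,\dots,z_j\}$:
\begin{enumerate}
\item[(i)] for $0\le j<n$, the gain of $z_{j+1}$ at $Y_j$ strictly exceeds the
gains of $z_{j+2},\dots,z_{n+1}$ and of $p_\pm$;
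\item[(ii)] at $Y_n$, both $p_+$ and $p_-$ have strictly larger gain than
$z_{n+1}$, and at $Y_n\cup\{p_\pm\}$, so does $p_\mp$;
\item[(iii)] $e(Y_n)\ge c/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the pair.} By linear independence, the numbers
\[
\beta=\|N_X\partial_3\phi(z)\|,\qquad
\gamma=\|N_{X\cup\{z\}}\partial_2\phi(z)\|
\]
are positive. Put $\eta=\beta/(2\gamma)$ and, for a small $a>0$,
\[
p_\pm=z+\eta a\,b_2\pm a\,b_3,\qquad
D=\tfrac12\bigl(\phi(p_+)-\phi(p_-)\bigr),\qquad \Delta=\|N_XD\| .
\]
By Taylor's formula, $D=a\,\partial_3\phi(z)+O(a^2)$, and there is $C_0>0$,
independent of $a$, such that
\begin{equation}\label{eq:taylor}
\|\Psi-\phi(z)-\eta a\,\partial_2\phi(y)\|\le C_0a^2
\qquad\text{whenever }|y-z|\le a .
\end{equation}
We fix
\[
a=\frac{\beta}{4C_0\sqrt{5n}} .
\]

Let $Y$ be the union of $X$ and a finite subset of $\mathcal P$. The function
$N_XD$ is odd, so it vanishes on $\mathcal P$ as well as on $X$. Hence
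$N_YD=N_XD$. The function $N_Y\Psi$ is even, so
$N_Y\phi(p_\pm)=N_Y\Psi\pm N_XD$ is an orthogonal sum. It follows that
$G_Y(p_\pm)=e(Y)^4/(e(Y)^2+\Delta^2)>0$, or equivalently,
\begin{equation}\label{eq:pair}
\frac{\Delta^2}{e(Y\cup\{p_\pm\})^2}=\frac{\Delta^2}{e(Y)^2}+1 .
\end{equation}
Thus a point beats $p_\pm$ at $Y$ exactly when it raises $\Delta^2/e^2$ by more
than $1$.

\emph{Step 2: the planned errors.} As $n\to\infty$, we have $\Delta/a\to\beta$,
$e(Y_1)/a\to\eta\gamma=\beta/2$, and $e(Y_0)\to\|N_X\phi(z)\|>0$. For large $n$,
therefore,
\[
\Delta\ge\frac{\beta a}{2},\qquad
3\le\frac{\Delta^2}{e(Y_1)^2}\le5,\qquad
\frac{\Delta^2}{e(Y_0)^2}\le1 .
\]
By \eqref{eq:pair}, $z_1$ beats $p_\pm$ at $Y_0$. Define $E_1,\dots,E_n>0$ by
\[
\frac{\Delta^2}{E_j^2}=\frac{\Delta^2}{e(Y_1)^2}+2(j-1).
\]
Since $3\le\Delta^2/E_j^2\le5n$, we have
\begin{equation}\label{eq:plan}
E_j^2-E_{j+1}^2\le\tfrac25E_j^2\quad(j<n),\qquad
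E_j\ge\frac{\beta a}{2\sqrt{5n}}=2C_0a^2=\frac{\beta^2}{40C_0n}\quad(j\le n).
\end{equation}
Let $\tau_1=\rho_{Y_0}(z_1)$, which is nonzero. For $1\le j<n$, let
$\tau_{j+1}$ have modulus $(E_j^2-E_{j+1}^2)^{1/2}$ and the sign opposite to
that of $\tau_j$. Finally, let $\tau_{n+1}=0$.

We construct the points inductively so that each $z_j$ satisfies
$\rho_{Y_{j-1}}(z_j)=\tau_j$, lies within $(j-1)a/n$ of $z$, and has strictly
smaller gain than $z_{i+1}$ at $Y_i$ for every $i\le j-2$. This holds for $j=1$.
Suppose $z_1,\dots,z_j$ have been chosen, where $1\le j\le n$. By
\eqref{eq:gain}, $e(Y_j)=E_j$.

\emph{Step 3: a point with the prescribed score.} Put
$g=\eta a\,N_{Y_j}\partial_2\phi(z_j)$. Since $N_{Y_j}\phi(z)=0$,
\eqref{eq:taylor} and \eqref{eq:plan} give
\[
\|g-N_{Y_j}\Psi\|\le C_0a^2\le\tfrac12\|N_{Y_j}\Psi\| .
\]
Hence $g\ne0$, and the angle between $g$ and $N_{Y_j}\Psi$ is at most $\pi/6$.
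Since $N_{Y_j}\phi(z_j)=0$, we obtain
\[
\lim_{t\downarrow0}\rho_{Y_j}(z_j\pm t\,b_2)
=\pm\frac{\langle\Psi,g\rangle}{\|g\|},\qquad
\frac{\langle\Psi,g\rangle}{\|g\|}\ge\frac{\sqrt3}{2}E_j>|\tau_{j+1}| .
\]
For every small $t>0$, the circle
$\{z_j+t(b_1\cos\vartheta+b_2\sin\vartheta)\}$ lies in $\mathcal P$ and avoids
$Y_j$, so $\rho_{Y_j}$ is continuous on it. By the intermediate value theorem,
it contains a point $y_t$ with $\rho_{Y_j}(y_t)=\tau_{j+1}$.

\emph{Step 4: the new point is not selected early.} At $Y_i$ with $i\le j-2$,
the point $z_j$ has strictly smaller gain than $z_{i+1}$. By continuity, so does
$y_t$ for small $t$.

It remains to consider $Y_{j-1}$. Let $u$ and $u_t$ be the unit vectors in the
directions of $N_{Y_{j-1}}\phi(z_j)$ and $N_{Y_j}\phi(y_t)$. They are
orthogonal, and
\[
\frac{N_{Y_{j-1}}\phi(y_t)}{\|N_{Y_{j-1}}\phi(y_t)\|}
=u\cos\alpha_t+u_t\sin\alpha_t
\qquad\text{for some }\alpha_t\in(0,\pi).
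\]
The left side tends to $u$ as $t\downarrow0$, so $\alpha_t\to0$. Taking the
inner product with $\Psi$ gives
\[
\rho_{Y_{j-1}}(y_t)=\tau_j\cos\alpha_t+\tau_{j+1}\sin\alpha_t .
\]
Since $\tau_j\ne0$ and $\tau_j\tau_{j+1}\le0$, this has modulus strictly less
than $|\tau_j|$ for small $t$. We set $z_{j+1}=y_t$ for such a $t<a/n$, which
completes the induction.

\emph{Step 5: conclusion.} The comparisons among the $z_j$ in (i) hold by
construction. For $1\le j<n$, the point $z_{j+1}$ raises $\Delta^2/e^2$ by $2$,
so it beats $p_\pm$ by \eqref{eq:pair}. The case $j=0$ was settled in Step~2.
This proves (i).

At $Y_n$, the gain of $z_{n+1}$ is zero, while that of $p_\pm$ is positive. At
$Y=Y_n\cup\{p_\pm\}$, we have $N_Y\Psi=\frac12N_Y\phi(p_\mp)$, so $p_\mp$ has
gain $e(Y)^2$. The gain of $z_{n+1}$ is strictly smaller, because
$N_Y\phi(z_{n+1})$ is not parallel to $N_Y\phi(p_\mp)$. This proves (ii).
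Finally, (iii) follows from $e(Y_n)=E_n$ and \eqref{eq:plan}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Statements (i) and (ii) of Lemma~\ref{lem:trap} consist of finitely many strict
inequalities. For all small $\delta>0$, they therefore remain true for the
embedding of
\begin{equation}\label{eq:mix}
(1-\delta)\operatorname{Unif}\{p_+,p_-\}
+\delta\operatorname{Unif}\{z_1,\dots,z_n\},
\end{equation}
and (iii) remains true with $c/2$ in place of $c$.

\emph{Part (a).} For large $n$, take $X=\emptyset$ and $z=0$, and let $\mu$ be
\eqref{eq:mix} with $\delta\le2^{-n}$. By (i), exact SBQ selects
$z_1,\dots,z_n$, so $e_n\ge c/(2n)$. The design $\{p_+,p_-\}$ has error at most
$\delta$. For the finitely many smaller $n$, use the population of one fixed
large index and the monotonicity of $e_n$.

\emph{Part (b).} We nest infinitely many traps. Stage $l$ starts from a finite
symmetric set $X^l$, a point $z^l\in\mathcal P$, a closed ball $B_l$ centered at
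$z^l$ and disjoint from $X^l$, and a weight $m_l>0$. Initially, $X^1=\emptyset$,
$z^1=0$, $B_1$ is the unit ball, and $m_1=1/2$.

Let $c_l$ be the constant in Lemma~\ref{lem:trap}(iii) for $(X^l,z^l)$. Apply the
lemma with $n=n_l$ so large that all its points lie in the interior of $B_l$ and
\[
\epsilon_{T_l}\le m_lc_l/4,\qquad\text{where }T_l=|X^l|+n_l .
\]
Let $\mu_l$ be the resulting measure \eqref{eq:mix}, with embedding $\Psi_l$. Set
$X^{l+1}=X^l\cup\operatorname{supp}\mu_l$ and $z^{l+1}=z_{n_l+1}$.

By continuity, we can choose a closed ball $B_{l+1}\subseteq B_l$, centered at
$z^{l+1}$ and disjoint from $X^{l+1}$, and a weight $m_{l+1}\in(0,m_l/2]$, with
the following property. If $z_{n_l+1}$ is replaced by any point of $B_{l+1}$,
and $\Psi_l$ is perturbed by any vector of norm at most $2m_{l+1}/m_l$, then (i)
and (ii) still hold, and (iii) holds with $c_l/4$.

Let $\mu$ be proportional to $\sum_lm_l\mu_l$. The total mass of this sum is at
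most $1$. Normalizing it therefore does not decrease the error, and it does not
change the selected points. At any design containing $X^l$, the projection
removes the contributions of $\mu_1,\dots,\mu_{l-1}$. The effective embedding is
then
\[
m_l\Bigl(\Psi_l+\sum_{i>l}\frac{m_i}{m_l}\Psi_i\Bigr),\qquad
\Bigl\|\sum_{i>l}\frac{m_i}{m_l}\Psi_i\Bigr\|\le\frac{2m_{l+1}}{m_l}.
\]
Moreover, $\operatorname{supp}\mu\subseteq X^{l+1}\cup B_{l+1}$, and points
already selected have zero gain. Starting from $X^l$, exact SBQ must therefore
select $z_1,\dots,z_{n_l}$, and then $p_+$ and $p_-$ in some order, arriving at
$X^{l+1}$. By induction, the maximal gain is attained at every step, and every
run satisfies
\[
e_{T_l}\ge\frac{m_lc_l}{4n_l}\ge\frac{\epsilon_{T_l}}{T_l}
\qquad\text{for all }l\ge1 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, and the last lower bound
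from Theorem~\ref{thm:lower}(a). It remains to show
$\mathcal E_n\gtrsim n^{-s/d}$, which is the classical bump argument
\citep{novak}.

The unit ball contains $2n$ disjoint balls of radius $h\asymp n^{-1/d}$. For any
$n$ nodes, at least $n$ of these balls contain no node. The sum of rescaled
copies of a fixed nonnegative bump on the empty balls has integral at least $c$
against the uniform measure. Its $H^s$ norm is at most $Ch^{-s}$, directly for
integer $s$ and by interpolation otherwise. By \eqref{eq:dual}, every design of
size $n$ has error at least $cn^{-s/d}$ for the uniform measure. Finally, choose a
finitely supported population whose embedding is within $\frac c2n^{-s/d}$ of the
uniform one.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:full}}

\begin{proof}
Let $\mu=\frac12\operatorname{Unif}\{-a,a\}+\frac12\operatorname{Unif}[3,4]$ for
a small $a>0$. Features from different intervals of $\Omega$ are orthogonal.
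Hence $e^2=e_L^2+e_R^2$ splits into a left and a right part, and the gains in
each interval depend only on the nodes in that interval.

\emph{The right interval.} Suppose at most $n$ nodes divide $[3,4]$ into gaps of
lengths $h_i$, and put $A=\sum_ih_i^5\ge(n+1)^{-4}$. Place a bump of height
$h_i^4$ in each gap. Their sum has integral at least $cA$ and squared $H^2$ norm
at most $CA$. Hence $e_R^2\ge cA$.

If there are at least two nodes in $[3,4]$, each gap lies in an interval $J$
that contains two nodes and consists of at most two adjacent gaps. By Rolle's
theorem, a function vanishing at these nodes satisfies
$|f|\le|J|^{3/2}\|f''\|_2$ on $J$. Therefore
\[
\int_3^4\sqrt{v_X}\,dx\le C\sum_ih_i^{5/2}\le C\sqrt{(n+1)A}.
\]
With fewer than two nodes, this bound holds because $v_X\le1$ and some
$h_i\ge1/2$. Since $e_R^2=\frac12\int_3^4r_X\,dx$ and $|r_X|=\sqrt{G_Xv_X}$, we
conclude that
\begin{equation}\label{eq:right}
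\sup_{[3,4]}G_X\ge\frac{cA}{n+1}\ge c_1n^{-5}.
\end{equation}

\emph{The left interval.} For $|t|\le1$, we have $w(t)=1-6t^2+8|t|^3-3t^4$, and
$w''$ is Lipschitz on $\R$. Put $\psi(x)=\frac12(w(x-a)+w(x+a))$. Before the
first left node is chosen, the gain in $[-1,1]$ is $\psi^2/4$. For small $a$,
the nonnegative even function $\psi$ is strictly concave on a fixed neighborhood
of $0$ and is smaller than $\psi(0)$ outside it. Hence $0$ is the unique
maximizer.

Suppose now that $0$ is the only left node. The second difference $q=\psi-w$
satisfies $|q|+|q'|\le Ca^2$. For $|x|\le1$,
\[
|r_X(x)|=\tfrac12|q(x)-q(0)w(x)|\le Ca^2|x|,\qquad
v_X(x)=1-w(x)^2\ge x^2 .
\]
All left gains are therefore at most $C_1a^4$.

\emph{Comparison.} Choose $a=c_2n^{-5/4}$, with $c_2$ small enough that the above
applies and $C_1a^4<\theta c_1n^{-5}$. Consider a run whose first left node, if
there is one, is $0$. Every exact run has this property. For $\theta<1$, such a
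run exists, because $0$ is admissible whenever any first left node is. By
\eqref{eq:right}, no second left node is selected during the first $n$ steps.

A nonnegative bump supported in $(0,2a)$ with value $1$ at $a$ then vanishes on
$X_n$. Its integral is $1/4$, and its $H^2$ norm is at most $Ca^{-3/2}$. By
\eqref{eq:dual}, $e_n\ge ca^{3/2}=c\,n^{-15/8}$.
\end{proof}

\end{document}
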